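# Convergence and Chaos of the EM Algorithm under Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wirsching and Fischer described a family of discounting methods which keep estimated probabilities above a threshold $m$, in order to make the EM algorithm numerically stable. We ask which of these methods leave the algorithm convergent. We consider $N\ge4$ events observed through a known channel, with a strictly concave log-likelihood, and discounts proportional to a continuous function of the relative frequency which is positive on $(0,1)$. In this class, linear discounting is the only method that converges for all thresholds, channels, data, and initial vectors. For every other method and every sufficiently small $m$, we construct a weakly informative channel on which an open set of initial vectors leads to permanent oscillation, with an amplitude that does not tend to zero with $m$. For absolute, square-root, and modified linear discounting, oscillation is possible for every $m<1/N$. The same holds for the equalizing-risks estimator with uniform prior and large samples. For large $N$ and small $m$, every nonlinear method in the class can be made to approximate a prescribed autonomous scalar differential equation of order at least two on a bounded region, and to have positive topological entropy.

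## 1 Introduction

Suppose that events $E_1,\dots,E_N$ occur with unknown probabilities, and that we see them only through a noisy channel. The expectation-maximization (EM) algorithm [7] repeatedly replaces an estimate $p$ by the vector $\mu$ of relative frequencies expected under $p$, given the data. To prevent numerical underflow, one demands

$$\forall\, i\in\{1,\dots,N\}:\quad p_i\ge m, \tag{1}$$

with a threshold $0<m<1/N$.

For this purpose, Wirsching and Fischer [14] gave a fast algorithm which replaces $\mu_i$ by $\max\{m,\mu_i-\alpha\sigma(\mu_i)\}$, the factor $\alpha$ being chosen so that the sum is one. Their choices of the *discounting base* $\sigma$ are

(i) $\sigma(t)=1$ (*absolute* discounting),

(ii) $\sigma(t)=t$ (*linear* discounting),

(iii) $\sigma(t)=\sqrt{t(1-t)}$ (*square-root* discounting),

(iv) $\sigma(t)=t(1-t)$ (*modified linear* discounting).

They favor (iii), and support it by a Bayesian principle of equalizing risks. Their analysis concerns one application of discounting to one count vector. Within the EM algorithm, however, each discounted vector produces the next counts. This raises the question of the present paper: *for which discounting methods does the iteration still converge?*

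One application of discounting moves a mass of at most $Nm$, so one might expect the choice of $\sigma$ to matter little. We prove that, for $N\ge4$, only linear discounting guarantees convergence, even when the log-likelihood is strictly concave (corollary 1). For every other base, the resulting oscillations need not shrink as $m\to0$ (theorem 4). With sufficiently many events, the iteration can approximate any scalar differential equation $u^{(d)}=F(u,\dots,u^{(d-1)})$, with $d\ge2$ and $F$ continuous, on a bounded region (theorem 3), and it can be chaotic (theorem 5). Equalizing risks does not restore convergence (corollary 2).

The reason is geometric. An EM step is a gradient step for the metric with weights $1/p_i$. Discounting, as observed in [14], is a least squares projection with weights $1/\sigma(\mu_i)$. These weights match only for linear discounting. Any mismatch pushes the frequent events in a preferred direction, with a strength determined by the rare events. We show that this strength can be prescribed almost arbitrarily as a function of the current estimate.

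The positive half of our answer is classical. Proportional rescaling under (1) goes back to Levinson, Rabiner, and Sondhi [9], and convergence follows from the arguments of Wu [15] or of Csiszár and Tusnády [6]; see [10] for recent convergence theory. In the non-convergent examples of Boyles [3] and Vaida [13], the likelihood is still monotone along the iteration. Nonlinear discounting within EM is used in practice [16]. Bertsekas [2] noted that projecting in the wrong metric can destroy the descent property of a gradient method. Chaos caused by large steps is known for multiplicative weights [11]. The closest simulation result is that of Andrade, Frongillo, and Piliouras [1], who approximate arbitrary flows by replicator equations with general payoff matrices. In our construction the steps are small, and the underlying replicator equation has a strictly concave potential. All the complexity is created by discounting.

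Ours are worst-case results. The channels depend on $\sigma$ and $m$, they carry little information per observation, and the oscillations are slow. We make no claim about typical data, and we leave the case $N=3$ open.

## 2 The EM Algorithm with Discounting

Let $\Delta_m$ be the set of probability vectors in $\mathbb R^N$ satisfying (1). "Open" subsets of $\Delta_m$ are relatively open. We write $\mathbf 1=(1,\dots,1)^T$ and $t_+=\max\{t,0\}$, and $|\cdot|$ is the Euclidean norm.

Throughout, a discounting base is a continuous function $\sigma$ on $[0,1]$ which is positive on $(0,1)$. If the probability vector $\mu$ is not a unit vector, there is a unique $\alpha\ge0$ for which

$$D(\mu)_i:=\max\{m,\ \mu_i-\alpha\sigma(\mu_i)\} \tag{2}$$

defines a probability vector. Indeed, the sum is at least one for $\alpha=0$, and it decreases strictly until it reaches $Nm<1$. The map $D$ is continuous on the strictly positive vectors.

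A *problem* consists of a channel matrix $W$, where $W_{\nu i}$ is the probability of output $\nu$ given $E_i$, and of the observed relative frequencies $y_\nu$ of the outputs. The log-likelihood per observation and the expected relative frequencies are

$$\ell(p)=\sum_\nu y_\nu\log (Wp)_\nu,\qquad \mu_i(p)=p_i\,\partial_i\ell(p)=p_i\sum_\nu\frac{y_\nu W_{\nu i}}{(Wp)_\nu}.$$

The EM algorithm with discounting iterates the map

$$T:\Delta_m\to\Delta_m,\qquad T(p):=D(\mu(p)).$$

We call a problem *regular* if all $W_{\nu i}$ and $y_\nu$ are positive and $W$ has rank $N$. Then $\ell$ is strictly concave and $T$ is continuous. For completeness, we include the classical result.

**Theorem 1** *With linear discounting, for every regular problem and every $p\in\Delta_m$, the sequence $T^k(p)$ converges to the maximizer of $\ell$ on $\Delta_m$.*

Proof: The vector $x=D(\mu)$ satisfies $\mu_i/x_i\le1/(1-\alpha)$, with equality whenever $x_i>m$. These are the Kuhn–Tucker conditions for the unique maximizer of $\sum\mu_i\log x_i$ on $\Delta_m$. By Jensen's inequality,

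$$\ell(x)-\ell(p)\ge\sum_i\mu_i(p)\log\frac{x_i}{p_i},$$

so $\ell(T(p))>\ell(p)$ unless $T(p)=p$. Hence every accumulation point is a fixed point. At a fixed point, $\mu_i/x_i=\partial_i\ell$, and the same conditions characterize the unique maximizer of $\ell$. ∎

## 3 A First Example

That the choice of $\sigma$ matters can be checked by hand. Take $N=131$ and $m=10^{-5}$, as in [14]. Let $E_1$ produce two outputs with probabilities $(\frac13,\frac23)$, and let $E_2$ produce them with probabilities $(\frac23,\frac13)$. Let the observed frequencies be $(\frac23,\frac13)$. The other 129 events have outputs of their own, which are never observed. On $\Delta_m$, the likelihood is maximal at $p_2=1-130m$.

Start with $p_3=\dots=p_N=m$, and put $t=p_2/(1-129m)$. Then $\mu_1=1-\mu_2$ and

$$\mu_2=t\left(1+\frac{(1-t)^2}{(1+t)(2-t)}\right).$$

Linear discounting replaces $t$ by $\mu_2>t$ until $p_1$ meets the threshold, and so it reaches the maximizer.

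For methods (i), (iii), and (iv), we have $\sigma(\mu_1)=\sigma(\mu_2)$. Thus $E_1$ and $E_2$ pay equal shares of the required mass $129m$, unless this violates (1). For $p_2\le128m$ we obtain

$$T(p)_2\le\max\{m,\ 1.502\,p_2-64.5\,m\}\le\max\{m,\ p_2-0.2\,m\}.$$

All three methods therefore end at $p_2=0.00001$ instead of $p_2=0.9987$.

This problem is not regular, and the iteration does converge, although to the wrong point. We now turn to regular problems.

## 4 Simulating Differential Equations by Discounting

We first construct problems with a prescribed EM step.

**Lemma 2** *Let $Q$ be a quadratic polynomial on $\mathbb R^N$ whose restriction to the hyperplane $\sum p_i=1$ is strictly convex, with a strictly positive minimizer $\bar p$. For all small $\tau>0$ there is a regular problem $\mathcal P(Q,\tau)$ with $2N-2$ equally frequent outputs, such that $y=W\bar p$ and, uniformly on the simplex,*

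$$\mu_i(p)=p_i-\tau p_i\big(\partial_iQ(p)-p\cdot\nabla Q(p)\big)+O(\tau^2). \tag{3}$$

Proof: On the hyperplane we can write

$$Q(p)=Q(\bar p)+\frac1{2N-2}\sum_{\nu=1}^{N-1}(h_\nu\cdot p)^2,$$

where $h_\nu\cdot\bar p=0$ and $\mathbf 1,h_1,\dots,h_{N-1}$ is a basis of $\mathbb R^N$. Put

$$W_{\pm\nu,i}:=\frac{1\pm\sqrt\tau\,h_{\nu i}}{2N-2},\qquad y_{\pm\nu}:=\frac1{2N-2}.$$

For small $\tau$ this problem is regular, $y=W\bar p$, and

$$\mu_i(p)=\frac{p_i}{N-1}\sum_\nu\frac{1-\tau h_{\nu i}(h_\nu\cdot p)}{1-\tau(h_\nu\cdot p)^2}.$$

Expansion in $\tau$ gives (3), because the bracket in (3) is a derivative along the hyperplane. ∎

All our counterexamples are of this form. In particular, the model fits the data exactly.

For $0\le m_*<1/N$ we use the following nonlinearity condition:

$$\sigma(t)/t\ \text{ is not constant for }\ m_*<t<1-(N-1)m_*. \tag{4}$$

With $m_*=0$, it holds for every base which is not a multiple of $t$. For methods (i), (iii), and (iv), it holds with every $m_*$.

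A scalar differential equation of order $d$, with continuous right-hand side $F$, corresponds to the vector field

$$V(u)=(u_2,\dots,u_d,F(u)),\qquad u\in\mathbb R^d.$$

A *$\delta$-solution* is a continuous, piecewise $C^1$ curve with $|\dot u-V(u)|\le\delta$. By $\lambda$ we denote the linear right-hand side with characteristic roots $-1,\dots,-d$. For $d=2$, this is $\lambda(u)=-2u_1-3u_2$.

**Theorem 3** *Let $d\ge2$, let $F:\mathbb R^d\to\mathbb R$ be continuous, let $\mathcal B\subset\mathbb R^d$ be an open ball, and let $\delta>0$. There is an $N_0$, depending only on these data, with the following property.*

*If $N\ge N_0$ and (4) holds, then there are $\eta,L>0$ such that, for every threshold $m$ with $|m-m_*|\le\eta$, there exist*

- *a polynomial $Q$ as in lemma 2,*
- *an affine map $u:\mathbb R^N\to\mathbb R^d$ with Lipschitz constant $L$,*
- *an open set $\Omega\subset\Delta_m$ and a continuous map $\iota:\mathcal B\to\Omega$ with $u\circ\iota=\mathrm{id}$,*

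*for which the following holds in $\mathcal P(Q,\tau)$ whenever $\tau$ is small enough. For every $p\in\Omega$, the polygon passing through $u(T^k(p))$ at time $k\tau$ is a $\delta$-solution until it first leaves $\mathcal B$.*

*This remains true if $T$ is replaced by any map $\Delta_m\to\Delta_m$ differing from $T$ by at most $\tau^{3/2}$. If $F-\lambda$ is the positive part of an affine function, we can take $N_0=d+2$.*

Proof: We use two algebraic lemmas from the appendices. Let $n_0$ be given by lemma 8 for the function $F-\lambda$ on $\overline{\mathcal B}$ and the precision $\delta/4$. Put $N_0:=d+1+n_0$ and $n:=N-d-1$. We write $p=(p',q)$, with $d+1$ "frequent" components $p'_i$ and $n$ "rare" components $q_j$.

*Step 1: The direction of discounting.* There is a vector $p^*\in\mathbb R^{d+1}$ with all $p_i^*>m_*$ and $\sum p_i^*=1-nm_*$, such that $\sigma(p^*):=(\sigma(p_i^*))_i$ is not proportional to $p^*$. To see this, take two points of the interval in (4) with different values of $\sigma(t)/t$, and choose $p_2^*$ slightly above $m_*$. Let $p_1^*$ be one of the two points whose value differs from that of $p_2^*$. Then divide the remaining mass equally.

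Choose a $d\times(d+1)$ matrix $\Phi$ with

$$\Phi p^*=0,\qquad \Phi\operatorname{diag}(p^*)\Phi^T=I,$$

and put

$$S:=\sum_i\sigma(p_i^*),\qquad b:=-\frac{\Phi\,\sigma(p^*)}S,\qquad s:=\frac{\sigma(m_*)}S.$$

The kernel of $\Phi$ is spanned by $p^*$, so $b\neq0$. This is the only use of (4). Multiplying $\Phi$ by an orthogonal matrix, we may assume that no component of $b$ vanishes.

Let $\Lambda:=\operatorname{diag}(1,\dots,d)$. We pass to the controller form of linear control theory [12]. By Vandermonde's determinant, the vectors $(-\Lambda)^jb$, $0\le j<d$, form a basis. Let $h$ be the last row vector of the dual basis, and let $P$ have the rows $h(-\Lambda)^j$, $0\le j<d$. Then $P$ is invertible, and

$$Pb=e_d,\qquad -P\Lambda P^{-1}u=(u_2,\dots,u_d,\lambda(u)). \tag{5}$$

*Step 2: The problem.* Consider the $n\times n$ matrices

$$B:=I+s\mathbf 1\mathbf 1^T,\qquad M:=I-m_*\mathbf 1\mathbf 1^T.$$

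We have $BM=I+\theta\mathbf 1\mathbf 1^T$ with $1+n\theta=(1+ns)(1-nm_*)>0$. Lemma 8 provides a symmetric positive definite matrix $C$, an affine map $w$, and a number $\beta$. We multiply $w$ by $1+ns$ and put $A:=BMC$. Let $Z(u):=Z(A,w(u))\ge0$ be the vector defined in lemma 7. Then

$$\left|\frac{\mathbf 1^T(AZ(u)-w(u))}{1+ns}-\beta-F(u)+\lambda(u)\right|\le\frac\delta4\qquad(u\in\mathcal B). \tag{6}$$

Write $|v|_B^2=v^TBv$, and fix $\rho>0$ such that $|v|_B\le\rho$ implies $|\mathbf 1^TAv|\le\delta/4$. None of the choices made so far depends on $\eta$, $m$, or $\tau$.

For small $\eta$ and $|m-m_*|\le\eta$, define

$$x:=\frac{\Phi p'}\eta,\qquad z:=\frac{q-m\mathbf 1}{m\eta^2},\qquad u:=P\big(x-m\eta(\mathbf 1^Tz)\,b\big). \tag{7}$$

Both $(x,z)$ and $(u,z)$ are affine coordinates on the hyperplane $\sum p_i=1$. When they range over a bounded set,

$$p'=p^*+O(\eta),\qquad q_j=m(1+O(\eta^2)),\qquad Px=u+O(\eta). \tag{8}$$

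The linear part of $p\mapsto u$ does not depend on $m$, which gives the constant $L$. With $a(x):=A^{-1}w(Px)$, put

$$Q:=\eta^2\Big(\tfrac12x^T\Lambda x+\beta\,b\cdot x+\tfrac\eta2\,(z-a(x))^TC(z-a(x))\Big).$$

This polynomial is strictly convex on the hyperplane. Its minimizer has the coordinates $x=-\beta\Lambda^{-1}b$, $z=a(x)$, and by (8) it is strictly positive for small $\eta$. Finally, let

$$\Omega:=\{p\in\Delta_m:\ u\in\mathcal B,\ |z-Z(u)|_B<\rho\},$$

and let $\iota(u)$ be the point with coordinates $(u,Z(u))$. By (8), it belongs to $\Delta_m$ for small $\eta$.

From now on, $p\in\Omega$. All estimates are uniform in $p$ and $m$, provided that $\tau$ is below a bound depending on $\eta$ and $m$. The symbol $o(1)$ refers to $\eta\to0$. We put

$$\gamma:=\frac{\tau}{m\eta},\qquad f:=-B^{-1}(Az-w(u)).$$

By the choice of $\tau$, we may take $\gamma$ as small as we like, and the remainder in (3) is $\tau\eta\,o(1)$.

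*Step 3: The EM step.* Differentiation gives

$$\nabla_{p'}Q=\eta\,\Phi^T(\Lambda x+\beta b+O(\eta)),\qquad \nabla_qQ=\frac\eta m\,C(z-a(x)).$$

Since $\Phi p'=\eta x$, it follows that

$$p\cdot\nabla Q=\eta\,\mathbf 1^TC(z-a(x))+O(\eta^2).$$

We mark the coordinates of $\mu(p)$ by $\circ$. From (3) and (8) we obtain $\mu(p)-p=O(\tau\eta)$ and

$$q^\circ-q=-\tau\eta\big(MC(z-a(x))+o(1)\big).$$

Using $MC=B^{-1}A$ and $\Phi\operatorname{diag}(p')\Phi^T=I+O(\eta)$, we arrive at

$$z^\circ=z+\gamma(f+o(1)),\qquad x^\circ=x-\tau(\Lambda x+\beta b+o(1)). \tag{9}$$

*Step 4: The discounting step.* We mark the coordinates of $T(p)$ by $+$. The frequent components can only lose mass. Denote their total loss by $\tau\eta\omega$. The total gain of the rare components is at most $\sum_j(m-q_j^\circ)_+=O(\tau\eta)$. Hence $0\le\omega=O(1)$, and no frequent component reaches the threshold. By continuity of $\sigma$,

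$$\alpha=\tau\eta\,(\omega/S+o(1)).$$

Therefore (2) and the conservation of mass give

$$x^+=x^\circ+\tau(\omega b+o(1)),\qquad z^+=(z^\circ-\gamma s\omega\mathbf 1+\gamma r)_+,\qquad \gamma\omega=\mathbf 1^T(z^+-z^\circ), \tag{10}$$

with a vector $r=o(1)$. By the last two equations, the vector

$$z^+-z^\circ+\gamma s\omega\mathbf 1-\gamma r=B(z^+-z^\circ-\gamma B^{-1}r)$$

is nonnegative and orthogonal to $z^+$. According to (14), this means $z^+=\Pi(z^\circ+\gamma B^{-1}r)$, where $\Pi$ is the projection onto the nonnegative orthant in the norm $|\cdot|_B$. As $\Pi$ is nonexpansive, (9) yields

$$z^+=\Pi(z+\gamma f)+\gamma\,o(1). \tag{11}$$

The first and third equations in (10), together with (7), give $u^+=u^\circ+\tau\,o(1)$. Thus, by (9),

$$u^+=u+\tau P\big(-\Lambda x-(\beta+\mathbf 1^Tf)\,b\big)+\tau\,o(1). \tag{12}$$

*Step 5: Conclusion.* We have $-\mathbf 1^Tf=\mathbf 1^T(Az-w(u))/(1+ns)$. Hence (5), (6), (8), (12), and the choice of $\rho$ imply, for small $\eta$,

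$$|u^+-u-\tau V(u)|\le\tfrac34\tau\delta. \tag{13}$$

In particular, $|Z(u^+)-Z(u)|=O(\tau)=\gamma\,o(1)$. Lemma 7 and (11) now show that, for small $\eta$,

$$|z^+-Z(u^+)|_B\le(1-c\gamma)\rho+\gamma\,o(1)<\rho.$$

So $T(p)\in\Omega$ as long as $u^+\in\mathcal B$, and (13) can be applied repeatedly. Since $V$ is uniformly continuous on bounded sets, the polygon is a $\delta$-solution for small $\tau$.

A perturbation of $T$ of size $\tau^{3/2}$ changes $z^+$ by $\gamma\,o(1)$ and $u^+$ by $\tau\,o(1)$, so it preserves (11) and (12). The last assertion is the case $n_0=1$ of lemma 8. ∎

## 5 Oscillation and Chaos

Theorem 3 imposes no time limit. To apply it, we need equations whose $\delta$-solutions remain bounded and keep moving.

**Theorem 4** *Let $N\ge4$, and assume (4). There are $\eta,\varepsilon>0$ such that, for every threshold $m$ with $|m-m_*|\le\eta$, some regular problem has a nonempty open set of initial vectors $p\in\Delta_m$ satisfying*

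$$\operatorname{diam}\{T^k(p):k\ge k_0\}\ge\varepsilon\qquad\text{for all }k_0.$$

Proof: We take $d=2$ and

$$F(u)=-2u_1-3u_2+(1+4u_2)_+,$$

so that $N_0=4$.

We first show that approximate solutions are bounded. Let $V_0$ be the field obtained by replacing $(1+4u_2)_+$ with $(4u_2)_+$. It is globally Lipschitz, and $|V-V_0|\le1$. In the lower half-plane it is linear with roots $-1,-2$. In the upper half-plane it is linear with roots $(1\pm i\sqrt7)/2$. A solution in the upper half-plane therefore leaves it within time $2\pi/\sqrt7$, at a point $(a,0)$ with $a>0$. From then on, $u_1=a(2e^{-t}-e^{-2t})$ and $u_2<0$. Consequently, all solutions for $V_0$ satisfy $|u(t)|\le Ke^{-t}|u(0)|$ with a common constant $K$.

Choose $t_0$ with $Ke^{-t_0}\le\frac12$. By Gronwall's inequality, there is a constant $K'$ such that every $1$-solution for $V$ satisfies

$$|u(t+t')|\le Ke^{-t'}|u(t)|+K'\qquad(0\le t'\le t_0).$$

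Hence the $1$-solutions starting in the unit disc stay in a fixed closed disc. Let $\mathcal B$ be a larger open disc.

Next, we keep the solutions away from the only zero $(\frac12,0)$ of $V$. Put $v:=u-(\frac12,0)$ and $\Psi:=2v_1^2-v_1v_2+v_2^2$. On the ellipse $\Psi\le\frac1{20}$ we have $u_2>-\frac14$, so $V=(v_2,v_2-2v_1)$ and $\nabla\Psi\cdot V=\Psi$. For small $\delta$, the function $\Psi$ therefore increases along $\delta$-solutions wherever $\frac1{40}\le\Psi\le\frac1{20}$. Thus a $\delta$-solution starting in

$$U:=\{|u|<1,\ \Psi>\tfrac1{20}\}$$

remains in the compact set $\overline{\mathcal B}\cap\{\Psi\ge\frac1{20}\}$. On this set, $|V|\ge c_1$ for some $c_1>0$.

We also demand $\delta\le c_1/3$, and choose $\varepsilon_1>0$ such that $V$ changes by at most $c_1/3$ over distances up to $\varepsilon_1$. If a tail of such a solution had diameter at most $\varepsilon_1$, its velocity in one fixed direction would always be at least $c_1/3$. This is impossible.

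Now apply theorem 3. The set $\Omega\cap u^{-1}(U)$ is open and contains $\iota(0)$. A polygon has the same diameter as its set of vertices, so the assertion holds with $\varepsilon=\varepsilon_1/L$. ∎

With $m_*=0$, the same $\varepsilon$ serves for all sufficiently small thresholds. Together with theorem 1, this answers our question.

**Corollary 1** *Let $N\ge4$. The EM algorithm with base $\sigma$ converges for all thresholds, all regular problems, and all initial vectors if and only if $\sigma(t)$ is a constant multiple of $t$. For absolute, square-root, and modified linear discounting, convergence fails on some regular problem for every $0<m<1/N$.*

An equation of third order gives chaos. We store and copy a value in alternating phases, an idea taken from Branicky [4].

**Theorem 5** *There is an absolute constant $N_1$ such that, if $N\ge N_1$ and (4) holds, then for every threshold sufficiently close to $m_*$ there is a regular problem for which $T$ has positive topological entropy.*

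Proof: For large $R$, introduce coordinates $(\xi,\zeta,\vartheta)$ by

$$u_2=r\sin\vartheta,\qquad u_3=r\cos\vartheta,\qquad r=R+\xi-\zeta>0,\qquad u_1+u_3=\xi+\zeta.$$

For $F=-u_2+H$, the differential equation becomes

$$\dot\xi=H\cos^2\frac\vartheta2,\qquad \dot\zeta=H\sin^2\frac\vartheta2,\qquad \dot\vartheta=1-\frac{H\sin\vartheta}r.$$

Let $\chi\ge0$ be smooth and $2\pi$-periodic, with integral one over a period, and supported within distance $\varepsilon$ of $2\pi\mathbb Z$. Put $\varphi(\xi):=-3\cos\pi\xi$ and

$$H:=4\chi(\vartheta-\pi)(\varphi(\xi)-\zeta)+4\chi(\vartheta)(\zeta-\xi)\qquad(r\ge1).$$

We extend $H$ continuously to $\mathbb R^3$.

Consider one revolution starting from

$$\Sigma:=\{\vartheta\equiv\tfrac\pi2,\ |\xi|\le4,\ |\zeta|\le4\},$$

with initial value $\xi=\xi_0$. At first, replace the third equation by $\dot\vartheta=1$. As $\varepsilon\to0$, the trigonometric factors tend uniformly to $0$ or $1$ on the supports of the two terms of $H$. The integral of $\chi$ is fixed, so Gronwall's inequality allows us to pass to the limit.

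In this limit, near $\vartheta=\pi$ the variable $\xi$ is constant and $\zeta-\varphi(\xi)$ is multiplied by $e^{-4}$. Near $\vartheta=2\pi$, the variable $\zeta$ is constant and $\xi-\zeta$ is multiplied by $e^{-4}$. Both variables thus end within $15e^{-4}<\frac13$ of $\varphi(\xi_0)$. Fix $\varepsilon$ so small that they end within $\frac12$ of it.

Now take $R$ large and $\delta$ small. Again by Gronwall's inequality, every $\delta$-solution of the full system starting in $\Sigma$ has $\dot\vartheta\ge\frac12$, stays in a fixed compact subset of $\{r>1\}$, and completes a revolution with both variables at distance less than $1$ from $\varphi(\xi_0)$. It is then back in $\Sigma$. The values of $\xi$ at successive returns satisfy

$$|\xi_{k+1}-\varphi(\xi_k)|<1.$$

Apply theorem 3 with a ball containing this compact set. The resulting $N_0=:N_1$ is an absolute constant.

We start the EM algorithm on the image under $\iota$ of the segment $\{\zeta=0,\ |\xi|\le2\}\subset\Sigma$. Since $T$ is continuous and $\dot\vartheta\ge\frac12$, every return value $\xi_k$ of the polygon is a continuous function of $\xi_0$. Suppose that $\xi_k$ maps a closed interval onto a set containing $[-2,2]$. Then there are closed subintervals mapped onto $[1,2]$ and onto $[-2,-1]$. Because $\varphi(\pm1)=3$ and $\varphi(\pm2)=-3$, the image of either subinterval under $\xi_{k+1}$ contains $[-2,2]$ again. By induction, all $2^k$ sign patterns of $\xi_0,\dots,\xi_{k-1}$ occur, with $|\xi_j|\ge1$ throughout.

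These returns take place within $\lceil4\pi k/\tau\rceil$ iterations. If two orbits stay sufficiently close during this time, their continuously lifted angles stay close. Since $\dot\vartheta\ge\frac12$ and $\dot\xi$ is bounded, their return times and return values are close as well, uniformly in $k$. Hence different sign patterns give orbits separated by a distance independent of $k$. The topological entropy is therefore at least $\tau\log2/(4\pi)$. ∎

## 6 Equalizing Risks within the EM Algorithm

The equalizing-risks estimator of [14] is not of the form (2). With uniform prior, sample size $c_0$, and expected counts $c_i=c_0\mu_i$, it is

$$D_{c_0}(\mu)_i:=\max\{m,v_i\}.$$

Here $v_i$ is a quantile of the beta distribution with parameters $(c_i+1,\ c_0+N-c_i-1)$. The level is the same for all $i$, and it is chosen so that the estimates add up to one. To use the robustness in theorem 3, we need a comparison with square-root discounting.

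**Lemma 6** *Fix $N$ and $m$, and let $D$ be square-root discounting. Then, as $\varepsilon\to0$,*

$$\limsup_{c_0\to\infty}\ \sup_{\mu\in\Delta_{m-\varepsilon}}|D_{c_0}(\mu)-D(\mu)|=O(\varepsilon^2).$$

Proof: Let $\varepsilon\le m/2$ and $N\varepsilon<1/N-m$. By compactness, it suffices to consider sequences with $c_0\to\infty$ along which $\mu$ and $v$ converge. We denote the limits by the same letters, so $\sum\max\{m,v_i\}=1$.

The $i$-th beta distribution concentrates at $\mu_i$. If $v_i>\mu_i$ for some $i$, the common level would tend to one. This would force $v_j\ge\mu_j$ for all $j$, and the sum would exceed one. Thus $v_i\le\mu_i$ for all $i$. By Laplace's method, the logarithm of the level, divided by $-c_0$, tends to

$$\mu_i\log\frac{\mu_i}{v_i}+(1-\mu_i)\log\frac{1-\mu_i}{1-v_i}.$$

This expression therefore has the same value $\kappa^2/2\in[0,\infty]$ for all $i$.

The total mass added to components below the threshold is at most $N\varepsilon$. The largest component loses at most this amount and stays above $m$, which gives $\kappa=O(\varepsilon)$. Since $m/2\le\mu_i\le1-m/2$, Taylor expansion yields

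$$v_i=\mu_i-\kappa\sqrt{\mu_i(1-\mu_i)}+O(\varepsilon^2).$$

Hence the numbers $\max\{m,\mu_i-\kappa\sigma(\mu_i)\}$ add up to $1+O(\varepsilon^2)$. Their differences from the numbers $D(\mu)_i$ all have the same sign, so each difference is $O(\varepsilon^2)$. ∎

**Corollary 2** *For every $N\ge4$ and $0<m<1/N$, there are a regular problem and a nonempty open set of initial vectors on which the EM algorithm with equalizing risks and uniform prior fails to converge, for all sufficiently large sample sizes $c_0$ divisible by $2N-2$.*

Proof: Take $\mathcal P(Q,\tau)$ from the proof of theorem 4, for square-root discounting and $m_*=m$. The divisibility condition makes the observed counts integers. By (3), $\mu(\Delta_m)\subset\Delta_{m-\varepsilon}$ with $\varepsilon=O(\tau)$. Choosing first $\tau$ small and then $c_0$ large, lemma 6 gives $|D_{c_0}\circ\mu-T|\le\tau^{3/2}$. By theorem 3, the proof of theorem 4 applies to $D_{c_0}\circ\mu$. ∎

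## Appendix A

We recall a standard fact on linear complementarity problems; see [5]. We write $z\perp z'$ if both vectors are nonnegative and $z\cdot z'=0$. For a symmetric positive definite matrix $B$, the projection $\Pi$ onto the nonnegative orthant in the norm $|\cdot|_B$ is nonexpansive, and

$$z=\Pi(v)\iff z\perp B(z-v). \tag{14}$$

We call a matrix $A$ *coercive* if $v^TAv>0$ for all $v\ne0$.

**Lemma 7** *If $A$ is coercive, then for each $w$ there is a unique $Z=Z(A,w)$ with $Z\perp AZ-w$. It is locally Lipschitz in $(A,w)$ and positively homogeneous in $w$. There is a $c>0$ such that, for all small $\gamma>0$ and all $z,w$,*

$$\big|\Pi\big(z-\gamma B^{-1}(Az-w)\big)-Z\big|_B\le(1-c\gamma)\,|z-Z|_B.$$

Proof: We have

$$|v-\gamma B^{-1}Av|_B^2=|v|_B^2-2\gamma\,v^TAv+O(\gamma^2|v|^2).$$

Thus $z\mapsto\Pi(z-\gamma B^{-1}(Az-w))$ is a contraction with factor $1-c\gamma$, locally uniformly in $A$. By (14), its fixed points are exactly the solutions of $Z\perp AZ-w$. Banach's fixed point theorem with parameters gives existence, uniqueness, and the Lipschitz property. Homogeneity follows from uniqueness. ∎

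## Appendix B

The following lemma allows the rare events to produce an arbitrary feedback. In the general case, the last rare event stays at the threshold, and its coupling to the others lets them contribute with either sign.

**Lemma 8** *Let $g$ be continuous on a compact set $X\subset\mathbb R^d$, and let $\delta>0$. There is an $n_0$ with the following property. For every $n\ge n_0$ and every $n\times n$ matrix $G=I+\theta\mathbf 1\mathbf 1^T$ with $\kappa:=1+n\theta>0$, there are a symmetric positive definite matrix $C$, an affine map $w:\mathbb R^d\to\mathbb R^n$, and a number $\beta$, such that $A=GC$ is coercive and*

$$\big|\mathbf 1^T\big(AZ(A,w(u))-w(u)\big)-\beta-g(u)\big|\le\delta\qquad(u\in X).$$

*If $g=(g_1)_+$ with $g_1$ affine, we can take $n_0=1$.*

Proof: In the special case, take $C=I$, $w=-g_1\mathbf 1/n$, and $\beta=0$. Then $Z=(-g_1)_+\mathbf 1/(n\kappa)$ and $AZ-w=(g_1)_+\mathbf 1/n$, as required.

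Linear combinations of positive parts of affine functions are uniformly dense in the continuous functions on $X$ [8]. In the general case we may therefore assume

$$g=\sum_{j=1}^{n-1}a_j(g_j)_+$$

with affine $g_j$ and real $a_j$. This approximation determines $n_0$; for larger $n$, we add zero terms. With $a=(a_j)$ and $l>0$, put

$$C_\varepsilon:=\begin{pmatrix}I&\varepsilon a-\mathbf 1\\ (\varepsilon a-\mathbf 1)^T&l+n-1\end{pmatrix},\qquad A_\varepsilon:=GC_\varepsilon.$$

Since $C_0\mathbf 1=le_n$, we have $A_0=C_0+\theta l\,\mathbf 1e_n^T$. Writing $t_j=v_j-v_n$ for $j<n$, we find

$$v^TC_0v=\sum t_j^2+lv_n^2,\qquad v^TA_0v=\sum t_j^2+\theta lv_n\sum t_j+\kappa lv_n^2.$$

Fix $l$ with $(n-1)\theta^2l<4\kappa$. Then both forms are positive definite, and this persists for small $\varepsilon$.

Choose $R>\max_X\sum(-g_j)_+$, and put

$$w^0:=\Big(g_1,\dots,g_{n-1},\ -R-\sum g_j\Big),\qquad Z^\varepsilon:=Z(A_\varepsilon,w^0).$$

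Then $Z^0=((g_1)_+,\dots,(g_{n-1})_+,0)$, because this vector gives

$$A_0Z^0-w^0=\Big((-g_1)_+,\dots,(-g_{n-1})_+,\ R-\sum(-g_j)_+\Big).$$

By lemma 7, $Z^\varepsilon\to Z^0$ uniformly on $X$. For small $\varepsilon$, the last component of $A_\varepsilon Z^\varepsilon-w^0$ is still positive, whence $Z_n^\varepsilon=0$. The $j$-th component of $\mathbf 1^TA_\varepsilon=\kappa\mathbf 1^TC_\varepsilon$ equals $\kappa\varepsilon a_j$ for $j<n$. Therefore

$$\mathbf 1^T(A_\varepsilon Z^\varepsilon-w^0)=\kappa\varepsilon\sum_{j<n}a_jZ_j^\varepsilon+R.$$

By homogeneity, the assertion holds with $C=C_\varepsilon$, $w=w^0/(\kappa\varepsilon)$, and $\beta=R/(\kappa\varepsilon)$, once $\varepsilon>0$ is small enough. ∎
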